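# Sharp Smoothness Thresholds for Proto-Derivatives of Coupled Partial Subgradient Mappings

Claude

*Autonomous unpublished manuscript*

Poliquin and Rockafellar gave conditions, involving only $C^2$ data, under which the partial subgradient mapping of a composite function is proto-differentiable. We determine how far this extends to $k$ such mappings taken together, as in the first-order conditions for a Nash equilibrium. Already for two blocks of variables, $C^2$ data are not enough. When the dependence among the blocks is acyclic, we find the least order of smoothness that suffices in each block, under the constraint qualifications of Poliquin and Rockafellar. For the first block of a chain of length $k$, this order is $k+1$ if every block has a tilt parameter. It is $2^k$ if no block has one and each function is strongly convex in its own block. When there is a cycle, $C^\infty$ is not enough, and a strongly log-convex Denjoy–Carleman class suffices exactly when it is quasianalytic.

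*Keywords:* Proto-derivatives, partial subgradient mappings, piecewise-$C^r$ functions, Nash equilibrium, semialgebraic approximation, quasianalytic classes

*2020 Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C31, 26E10

## 1. Introduction

Proto-derivatives, introduced by Rockafellar [1], describe the first-order response of solutions to perturbations without requiring the solutions to be unique. A mapping $S$ is *proto-differentiable* at $\bar w$ for $\bar z\in S(\bar w)$ if the sets $[\operatorname{gph}S-(\bar w,\bar z)]/t$ have a Painlevé–Kuratowski limit as $t\searrow0$. That limit is the graph of the proto-derivative $S'_{\bar w,\bar z}$.

Let $x=(x_0,x_1,\dots,x_k)$ with $x_i\in\mathbb R^{n_i}$, where $x_0$ is a parameter (possibly absent). We write $\partial f(x)$ for the set of limiting proximal subgradients of $f$, and $\partial_if(x)$ for the corresponding set when only $x_i$ varies. Levy and Rockafellar [2] proved that $\partial_if$ is proto-differentiable when $f$ is fully amenable with compatible parameterization. Poliquin and Rockafellar [3] treated a larger class, which is the case $r=2$ of the next definition.

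**Definition 1.1.** Let $r\ge2$. A function $f$ is *$C^r$-admissible in $x_i$ at $\bar x$* if $f=g\circ F$ near $\bar x$, where $F$ is a $C^r$ mapping into $\mathbb R^m$, $g$ is proper and convex, $F(\bar x)\in D:=\operatorname{dom}g$, and the following hold.

(a) $g$ is piecewise-$C^r$: $D$ is a finite union of closed sets, and on each of them $g$ agrees with a $C^r$ function defined on a neighborhood of that set.

(b) Near $F(\bar x)$, the set $D$ is given by finitely many $C^r$ equations and inequalities (possibly none) that satisfy the Mangasarian–Fromovitz condition at $F(\bar x)$.

(c) No nonzero $y\in N_D(F(\bar x))$ satisfies $\nabla_iF(\bar x)^*y=0$.

**Theorem 1.2.** [3] *Let $f$ be $C^2$-admissible in $x_i$ at $\bar x$, and let $\partial f$ be proto-differentiable at $\bar x$ for all $v\in\partial f(\bar x)$. Then $\partial_if$ is proto-differentiable at $\bar x$ for all $\bar v_i\in\partial_if(\bar x)$, and*

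$$(\partial_if)'_{\bar x,\bar v_i}(\xi)=\bigcup\big\{\operatorname{proj}_i(\partial f)'_{\bar x,v}(\xi)\ \big|\ v\in\partial f(\bar x),\ \operatorname{proj}_iv=\bar v_i\big\}.\tag{1.1}$$

This theorem covers the optimality condition of one decision maker. In a game, or in a sequence of problems whose solutions enter later problems as data, several such conditions hold together:

$$v\in\Gamma(x):=\partial_1f_1(x)\times\cdots\times\partial_kf_k(x).\tag{1.2}$$

Our question is how much of Theorem 1.2 survives for (1.2).

Fix $\bar v\in\Gamma(\bar x)$ and a set $J\subset\{1,\dots,k\}$ of indices whose *tilt parameters* $v_i$ are held at $\bar v_i$. The solution mapping is

$$S_J\big(x_0,(v_i)_{i\notin J}\big)=\big\{(x_1,\dots,x_k)\ \big|\ v\in\Gamma(x),\text{ where }v_i=\bar v_i\text{ for }i\in J\big\}.$$

Proto-differentiability of $S_J$ will always refer to the point determined by $(\bar x,\bar v)$. For $J=\emptyset$ it is equivalent to proto-differentiability of $\Gamma$ at $\bar x$ for $\bar v$.

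Later work has weakened the hypotheses on a single subgradient or normal cone mapping; see Gfrerer and Mordukhovich [4], Benko [5], and Mohammadi, Mordukhovich and Sarabi [6]. For coupled conditions, the closest results known to us keep $C^2$ data and add regularity assumptions. Benko, Gfrerer and Outrata [7] compute graphical derivatives for systems with implicit constraints, which include generalized Nash problems, with the help of directional qualification conditions. Ralph and Dempe [8] show that the solution of a nonlinear program is piecewise $C^1$ under the Mangasarian–Fromovitz, constant rank and strong second-order conditions. Such solution mappings can be composed any number of times without losing directional differentiability. Without constant rank, Lipschitz continuity can fail, as Robinson [9] showed.

Under Definition 1.1 alone, no fixed order of smoothness is adequate. The order required depends on how the blocks are linked.

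**Definition 1.3.** Let $G$ be a directed graph on $\{1,\dots,k\}$ without loops. The system (1.2) has *pattern $G$* if each $f_i$ depends only on $x_0$, $x_i$, and those $x_j$ for which $j\to i$ is an arc of $G$. If $G$ has no directed cycle, the *critical orders* $r_i$ of $(G,J)$ are defined recursively, starting from the vertices with no successor, by

$$\rho_i=\max\big(\{1\}\cup\{r_j\mid i\to j\}\big),\qquad r_i=\begin{cases}\rho_i+1&\text{if }i\notin J,\\ 2\rho_i&\text{if }i\in J.\end{cases}\tag{1.3}$$

Let $\ell_i$ be the number of vertices on a longest path starting at $i$. Then $r_i=\ell_i+1$ when $J=\emptyset$, and $r_i=2^{\ell_i}$ when $J=\{1,\dots,k\}$.

Our lower bounds use only scalar variables, the point $\bar x=0$, $\bar v=0$, and functions

$$f_j(x)=\tfrac12x_j^2+|\varphi_j(x)|,\qquad\varphi_j\text{ affine in }x_j.\tag{1.4}$$

These are strongly convex in $x_j$. They are $C^r$-admissible whenever $\varphi_j$ is $C^r$, with outer function $g(u)=u_1+|u_2|$.

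**Theorem 1.4.** *Let $G$ be acyclic, let $J$ be arbitrary, and fix an index $i$. Consider systems of the form* (1.4) *with pattern $G$ in which $\varphi_j$ is a polynomial for every $j\ne i$.*

(a) *There is such a system in which $\varphi_i$ has locally Lipschitz derivatives of order $r_i-1$, and $S_J$ is single-valued but not proto-differentiable.*

(b) *There are two such systems with all data polynomial, differing only by a multiple of $x_0^{r_i}$ in $\varphi_i$, for which the proto-derivatives of $S_J$ are different.*

The smallest instance of (a) with $C^2$ data has $J=\emptyset$ and

$$f_1=\tfrac12x_1^2+\big|x_0x_1-\tfrac12x_0^3\sin\log|x_0|\big|,\qquad f_2=\tfrac12x_2^2+|x_0x_2-x_1|.$$

Both $\partial_1f_1$ and $\partial_2f_2$ are proto-differentiable by [2], but their product is not. The next theorem shows that the lower bounds are attained in all blocks at once.

**Theorem 1.5.** *Let* (1.2) *have an acyclic pattern $G$, and let each $f_i=g_i\circ F_i$ be $C^{r_i}$-admissible in $x_i$ at $\bar x$. For $i\in J$, assume also that $f_i(x)-\sigma|x_i|^2$ is convex in $x_i$ on a neighborhood of $\bar x$, for some $\sigma>0$. Then $S_J$ is proto-differentiable.*

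*If a second system $f_i^\circ=g_i\circ F_i^\circ$ satisfies the same hypotheses, and $F_i^\circ(x)-F_i(x)=o(|x-\bar x|^{r_i})$ for all $i$, then the two proto-derivatives coincide.*

Thus, in the setting of Theorem 1.5, orders $s_1,\dots,s_k\ge2$ guarantee proto-differentiability if and only if $s_i\ge r_i$ for every $i$.

The two theorems also rule out an analogue of (1.1) for $\Gamma$. Take $J=\emptyset$ and $r_i\ge3$ in Theorem 1.4(b). The two systems agree to second order. By Theorem 1.5, applied with all variables forming one block, they have the same proto-derivatives $(\partial f_j)'_{0,v}$ for all $j$ and $v$. These objects therefore do not determine $\Gamma'_{0,0}$, even for polynomial data.

Cycles call for a finer scale of smoothness. Let $M=(M_j)_{j\ge0}$ be a positive sequence with $1=M_0\le M_1$ that is *strongly log-convex*, meaning that $(M_j/j!)$ is log-convex. The Denjoy–Carleman class $C^M$ consists of the $C^\infty$ functions $u$ that locally satisfy $|D^\alpha u|\le A^{|\alpha|+1}M_{|\alpha|}$ for some $A$ and all $\alpha$. By the Denjoy–Carleman theorem, it is quasianalytic exactly when

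$$\sum\nolimits_{j\ge1}M_{j-1}/M_j=\infty.\tag{1.5}$$

Define $C^M$-admissibility by replacing $C^r$ with $C^M$ in Definition 1.1.

**Theorem 1.6.** *Let $M$ be as above, and let $J$ be arbitrary.*

(a) *If* (1.5) *fails and $G$ has a directed cycle, there is a system* (1.4) *with pattern $G$ and all $\varphi_j$ in $C^M$ for which $S_J$ is single-valued and Lipschitz near the origin, but not proto-differentiable.*

(b) *If* (1.5) *holds and each $f_i$ is $C^M$-admissible in $x_i$ at $\bar x$, then $S_J$ is proto-differentiable, whatever the pattern.*

Part (a) includes all Gevrey classes $M_j=(j!)^s$ with $s>1$. Part (b) is a short consequence of the o-minimality theorem of Rolin, Speissegger and Wilkie [10]. Failure with $C^\infty$ data persists when the $f_i$ are all the same convex function.

**Example 1.7.** Let $h(s)=e^{-1/s^2}\sin\log|s|$ with $h(0)=0$, and let

$$f(x_1,x_2)=2x_1^2+2x_2^2+\max\{x_1^2-x_2^2,\ x_2^2-x_1^2,\ h(x_1)\}.$$

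Near the origin, $f$ is a maximum of three convex $C^\infty$ functions. Yet $\partial_1f\times\partial_2f$ is not proto-differentiable at $0$ for $0$.

The proof of Theorem 1.5 draws on three known ideas. Definability prevents difference quotients from oscillating; see [11] for a recent application to subgradient mappings. Sets can be compared with semialgebraic ones up to a prescribed order, as in Ferrarotti, Fortuna and Wilson [12]. Approximate subgradients can be corrected by the principle of Brøndsted and Rockafellar [13]. We make that correction unevenly: at scale $t$, an error $o(t^r)$ in $f_i$ is absorbed by moving $x_i$ by $o(t^{r-1})$ and $v_i$ by $o(t)$. If $v_i$ cannot move, strong convexity gives only the bound $o(t^{r/2})$ on the move of $x_i$. This is the origin of (1.3).

## 2. Development of the Proofs

We write $\mathbb B$ for the closed unit ball and use three published results.

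**(R)** (Robinson [14]; see [15, Thm. 2.87].) Let $H(z,p)$ be $C^1$ and let $C$ be a closed convex set containing $H(0,0)$. Suppose no nonzero $y\in N_C(H(0,0))$ has $\nabla_zH(0,0)^*y=0$. Then there is $c>0$ such that, for $(z,p)$ near $(0,0)$,
$$\operatorname{dist}\big(z,\{z'\mid H(z',p)\in C\}\big)\le c\operatorname{dist}(H(z,p),C).$$

**(O)** (See [16].) A set defined from semialgebraic sets by a first-order formula is semialgebraic. It has finitely many connected components, all semialgebraic. In particular, a semialgebraic subset of $(0,\infty)$ that accumulates at $0$ contains an interval $(0,t_0)$. The same statements hold for the definable sets of any o-minimal expansion of the real field.

**(Q)** ([10].) If (1.5) holds, the restrictions of $C^M$ functions to compact boxes are all definable in one o-minimal expansion of the real field.

We also use the chain rule [17, Thm. 10.6]. In the setting of Definition 1.1 it gives

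$$\partial_if(x)=\nabla_iF(x)^*\partial g(F(x))\quad\text{for }x\text{ near }\bar x.\tag{2.1}$$

By [3, Prop. 2.1], at each $u\in D$ the set $\partial g(u)$ contains the gradient of a piece that is active at $u$. Hence $g$ is locally Lipschitz relative to $D$.

The pieces of $g$ need not be semialgebraic sets. Our first proposition shows that this is invisible to order $r$.

**Proposition 2.1.** *Let $g$ be as in Definition* 1.1, *with $F(\bar x)=0$ and $g(0)=0$. Let $\bar y\in\partial g(0)$ and $L>2|\bar y|$, and put*

$$g_L(u)=\min\nolimits_w\{g(w)+L|u-w|\}.$$

*Then $g_L$ is finite, convex and $L$-Lipschitz, $g_L(0)=0$, and every minimizing $w$ satisfies $|w|\le4|u|$. For each $\varepsilon>0$ there is a semialgebraic function $\gamma$ with $|g_L(u)-\gamma(u)|\le\varepsilon|u|^r$ near $0$.*

**Proof.** The expression being minimized is lower semicontinuous in $w$. It is at least $(L/2)|w|-L|u|$, and it equals $L|u|$ at $w=0$. This gives attainment, finiteness, the bound on $w$, and $g_L(0)=0$. Convexity and the Lipschitz property follow from the formula.

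Fix $\varepsilon\in(0,1)$. Below, $c$ and $C$ denote constants independent of $\varepsilon$, while $\delta>0$ is taken small depending on $\varepsilon$. Write the constraints active at $0$ as $h_j\le0$ or $h_j=0$, and let $H_j$ be their Taylor polynomials of degree $r$ at $0$. Let $P_1,\dots,P_s$ be the corresponding Taylor polynomials of the pieces of $g$ active at $0$. We may assume that on $2\delta\mathbb B$ only these constraints and pieces matter, and that all Taylor remainders are at most $\varepsilon|u|^r$.

We first approximate $D$ from inside. Let $A$ be the semialgebraic set of $z\in\delta\mathbb B\cap\operatorname{aff}D$ such that $H_j(z)\le\varepsilon|z|^r$ for the inequalities and $|H_j(z)|\le\varepsilon|z|^r$ for the equations. Then $D\cap\delta\mathbb B\subset A$. By (R), $\operatorname{dist}(z,D)\le c\varepsilon|z|^r$ for $z\in A$.

Choose $d\in D$ and $b>0$, independently of $\varepsilon$, with $(d+b\mathbb B)\cap\operatorname{aff}D\subset D$. For $z\in A$ set

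$$\theta=(c/b)\varepsilon|z|^r,\qquad\pi(z)=(1-\theta)z+\theta d.$$

For small $\delta$ we have $\theta\le1$ and

$$|\pi(z)-z|\le C\varepsilon|z|^r\le|z|.\tag{2.2}$$

Note that $\operatorname{aff}D$ is a linear subspace. A nonzero $z\in A$ can thus be written as $w+e$ with $w\in D$, $e\in\operatorname{aff}D$ and $|e|\le b\theta$. Then

$$\pi(z)=(1-\theta)w+\theta\big(d+(1-\theta)e/\theta\big)\in D.$$

So $D'=\pi(A)$ is a semialgebraic subset of $D\cap2\delta\mathbb B$ that contains $0$.

Next we approximate $g$ on $D'$. Call indices $l,l'$ *linked at $w$* if $|P_l(w)-P_{l'}(w)|\le2\varepsilon|w|^r$. By (O), $D'$ splits into finitely many connected semialgebraic sets $E$ on which this relation is constant. Fix $E$. For each class $K$ of the equivalence relation generated by linking, let

$$E_K=\{w\in E\mid|g(w)-P_l(w)|\le\varepsilon|w|^r\text{ for some }l\in K\}.$$

These sets cover $E$ and are pairwise disjoint. They are closed in $E$ because $g$ is continuous on $D$. Hence $E=E_K$ for one class $K$. Pick $l\in K$ and set $\gamma_0=P_l$ on $E$. This defines a semialgebraic function with $|g(w)-\gamma_0(w)|\le2s\varepsilon|w|^r$ on $D'$.

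Finally, for $|u|\le\delta/4$ define the semialgebraic function

$$\gamma(u)=\inf\{\gamma_0(w)+L|u-w|\mid w\in D',\ |w|\le8|u|\}.$$

The estimate on $\gamma_0$ gives $\gamma(u)\ge g_L(u)-2s8^r\varepsilon|u|^r$. Conversely, let $w$ attain $g_L(u)$. Then $w\in A$ and $|\pi(w)|\le8|u|$. Test the infimum with $\pi(w)$, using (2.2) and the Lipschitz continuity of $g$ on $D$. This yields $\gamma(u)\le g_L(u)+C\varepsilon|u|^r$. Since the constants do not depend on $\varepsilon$, the assertion follows. □

We can now replace an admissible function by a Lipschitz one. For $\xi\in\mathbb R^{n_i}$, let $[\xi]_i$ be the vector with $\xi$ in block $i$ and zeros elsewhere.

**Proposition 2.2.** *Let $f=g\circ F$ be $C^r$-admissible in $x_i$ at $0$, with $F(0)=0$ and $g(0)=0$, and let $\bar v_i\in\partial_if(0)$. For all sufficiently large $L$, the function $\hat f=g_L\circ F$ has the following properties, for some neighborhoods $U$ of $0$ and $V$ of $\bar v_i$ and some $\sigma\in\mathbb R$.*

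(a) *$\hat f$ is Lipschitz on $U$. For each $\varepsilon>0$ there is a semialgebraic $\psi$ with $|\hat f(x)-\psi(x)|\le\varepsilon|x|^r$ near $0$.*

(b) *$\partial_i\hat f(x)\cap V=\partial_if(x)\cap V$ for $x\in U$.*

(c) *If $x$ and $x+[\xi]_i$ lie in $U$ and $v_i\in\partial_if(x)\cap V$, then*

$$\hat f(x+[\xi]_i)\ge\hat f(x)+\langle v_i,\xi\rangle+\sigma|\xi|^2.$$

*If $f$ satisfies the strong convexity hypothesis of Theorem* 1.5, *one can take $\sigma>0$.*

**Proof.** Let $\Lambda=\{y\in\partial g(0)\mid\nabla_iF(0)^*y=\bar v_i\}$, which is nonempty by (2.1). Suppose that

$$x^\nu\to0,\qquad y^\nu\in\partial g(F(x^\nu)),\qquad\nabla_iF(x^\nu)^*y^\nu\to\bar v_i.$$

Then $(y^\nu)$ is bounded. Otherwise, dividing the subgradient inequality by $|y^\nu|$ and passing to a limit would give a unit vector violating Definition 1.1(c). The cluster points of $(y^\nu)$ lie in $\Lambda$. In particular $\Lambda$ is compact, and we take $L>2\max_{y\in\Lambda}|y|$.

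For (a), let $T$ be the Taylor polynomial of $F$ of degree $r$, and take $\gamma$ from Proposition 2.1. Near $0$ we have $|\hat f-\gamma\circ T|\le L|F-T|+\varepsilon|T|^r$. Since $\varepsilon$ is arbitrary, this proves (a).

For (b), we note that

$$|y|<L,\ \ y\in\partial g(u)\cup\partial g_L(u)\quad\Longrightarrow\quad g_L(u)=g(u),\ \ y\in\partial g(u)\cap\partial g_L(u).\tag{2.3}$$

Indeed, if $y\in\partial g(u)$, the corresponding affine minorant of $g$ is $L$-Lipschitz, so it also minorizes $g_L\le g$. If $y\in\partial g_L(u)$ and $w$ attains $g_L(u)$, then

$$g(w)\ge g_L(w)\ge g(w)+L|u-w|+\langle y,w-u\rangle.$$

This forces $w=u$, and (2.3) follows.

Now consider sequences as at the start of the proof, but with $y^\nu\in\partial g_L(F(x^\nu))$. They are bounded by $L$, and their cluster points again lie in $\Lambda$, because $\partial g_L(0)\subset\partial g(0)$. So for small $U$ and $V$, every multiplier $y$ that represents an element of $\partial_if(x)\cap V$ or $\partial_i\hat f(x)\cap V$ through the chain rule has $|y|<L$. Then (2.3) gives (b). It also shows that $\hat f(x)=f(x)$ whenever the sets in (b) are nonempty.

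For such a multiplier,
$$\hat f(x+[\xi]_i)\ge\hat f(x)+\langle y,F(x+[\xi]_i)-F(x)\rangle.$$
Since $F$ is $C^2$, this proves (c) with some $\sigma\in\mathbb R$.

Suppose finally that $f-\sigma|x_i|^2$ is convex in $x_i$ near $0$, with $\sigma>0$. Put $u=F(x+[\xi]_i)$, let $w$ attain $g_L(u)$, and let $e=|u-w|\le5|u|$. By (R), if $U$ is small, there is $\xi'$ with $F(x+[\xi']_i)\in D$ and $|\xi'-\xi|\le ce$. The Lipschitz continuity of $F$, and of $g$ on $D$, gives

$$f(x+[\xi']_i)\le g(w)+c'e=\hat f(x+[\xi]_i)-(L-c')e.$$

Strong convexity gives

$$f(x+[\xi']_i)\ge f(x)+\langle v_i,\xi'\rangle+\sigma|\xi'|^2\ge\hat f(x)+\langle v_i,\xi\rangle+\sigma|\xi|^2-c''e.$$

If $U$ and $V$ are kept inside fixed small neighborhoods, then $c,c',c''$ do not depend on $L$. Taking $L\ge c'+c''$ completes the proof. □

The last preliminary provides the data for the cyclic example. Put

$$\chi(p)=\tfrac12p\sin\log|p|,\qquad\chi(0)=0.$$

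This function is odd and Lipschitz.

**Proposition 2.3.** *If* (1.5) *fails, there is an odd function $e:\mathbb R\to\mathbb R$, positive on $(0,1]$, such that $e$ and $e\chi$ both belong to $C^M$.*

**Proof.** The numbers $\mu_j=M_j/M_{j-1}$ are nondecreasing and $\sum1/\mu_j<\infty$, so $j/\mu_j\to0$. Choose $a_j>0$ with $\sum a_j\le1/4$ and $a_j\mu_j\to\infty$. For $\lambda>0$ write
$$\|u\|_\lambda=\sup\nolimits_{j,p}|u^{(j)}(p)|/(\lambda^jM_j).$$

We use the classical construction in [18, Thm. 1.3.5]. Let $b$ be the convolution of the indicator of $[3/4,9/4]$ with the uniform probability densities on $[-a_j,a_j]$, $j\ge1$. Then $b\ge0$, $b=1$ on $[1,2]$, and $b=0$ outside $[1/2,5/2]$. Also $|b^{(j)}|\le(a_1\cdots a_j)^{-1}$. Hence $\|b\|_\lambda<\infty$ for every $\lambda$, and the same holds for $b_\nu(p)=b(2^\nu p)$.

The function $\chi$ is analytic near the support of $b_\nu$, and $j!/M_j=\prod_{l\le j}(l/\mu_l)$. So all the norms of $\chi$, taken over that support, are finite. Log-convexity gives $M_lM_{j-l}\le M_j$, and Leibniz's rule then gives $\|b_\nu\chi\|_1<\infty$.

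Choose $c_\nu>0$ with $c_\nu(\|b_\nu\|_1+\|b_\nu\chi\|_1)\le2^{-\nu}$. The function $e(p)=\sum_{\nu\ge0}c_\nu\big(b_\nu(p)-b_\nu(-p)\big)$ has the required properties. □

In the remaining proofs we identify $\operatorname{gph}S_J$ with

$$Z=\{(x,v)\in\operatorname{gph}\Gamma\mid v_i=\bar v_i\text{ for }i\in J\},$$

and put $\bar z=(\bar x,\bar v)$. A vector is *tangent* to $Z$ if it lies in $\limsup_{t\searrow0}(Z-\bar z)/t$. Proto-differentiability means that $\operatorname{dist}(\bar z+t\zeta,Z)=o(t)$ for every tangent vector $\zeta$.

**Proof of Theorem 1.4.** For real $a,b,v$, the condition $v\in\partial_z\big(\tfrac12z^2+|az-b|\big)$ has exactly one solution. It is $z=v$ if $a=0$, and otherwise

$$z=\text{the point of }[v-|a|,\,v+|a|]\text{ nearest to }b/a.\tag{2.4}$$

Hence $S_J$ is single-valued for every acyclic system of the form (1.4).

Starting from $i$, pass repeatedly to a successor that attains the maximum in (1.3), until there is no successor. Relabel the vertices so that this path is $1\to2\to\cdots\to N$, with $i=1$. Then $\rho_j=r_{j+1}$ for $j<N$, and $\rho_N=1$.

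Write $p=x_0$. For a function $\tau$ with $|\tau|\le1$, define

$$\varphi_1=p^{\,r_1-\rho_1}x_1-\tfrac12p^{\,r_1}\tau(p),\qquad\varphi_j=p^{\,r_j-\rho_j}x_j-x_{j-1}\quad(2\le j\le N).$$

For $j>N$ take $\varphi_j=0$, so that $x_j=v_j$. We assert that if $(x,v)\in Z$, $0<p\le1$, and $|v_j|\le p/2$ for all $j$, then

$$x_j=\tfrac12p^{\,\rho_j}\tau(p)\qquad(1\le j\le N).\tag{2.5}$$

By induction, block $j$ is the problem (2.4) with $a=p^{r_j-\rho_j}$ and $b=\frac12p^{r_j}\tau(p)$. It is enough to check that $|b/a-v_j|\le a$. If $j\notin J$, then $a=p$, and both $|b/a|$ and $|v_j|$ are at most $p/2$. If $j\in J$, then $v_j=0$ and $a=p^{\rho_j}\ge|b/a|$. This proves (2.5). In particular, $x_N=\frac12p\,\tau(p)$.

For (a), take $\tau(p)=\sin\log|p|$ and $\tau(0)=0$. The function $p^{r_1}\tau(p)$ is $C^{r_1-1}$, and its derivative of order $r_1$ is bounded on $p\ne0$. So $\varphi_1$ has the stated smoothness.

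Take $v=0$ and let $p\searrow0$ along points where $\tau=1$. By (2.5) we obtain a tangent vector $\zeta$ with $p$-component $1$, $v$-component $0$ and $x_N$-component $\frac12$. Suppose there were points $z(t)\in Z$ with $z(t)/t\to\zeta$ as $t\searrow0$. They would have $p/t\to1$ and $v=o(t)$. Then (2.5) would give $x_N/t=\frac12\sin\log t+o(1)$, which has no limit. This contradiction proves (a).

For (b), take $\tau\equiv0$ and $\tau\equiv1$. The sets $Z$ are then semialgebraic. For a tangent vector $\zeta$ and $\varepsilon>0$, the set

$$\{t>0\mid\operatorname{dist}(\bar z+t\zeta,Z)\le\varepsilon t\}\tag{2.6}$$

is semialgebraic and accumulates at $0$, so it contains an interval $(0,t_0)$. Thus both proto-derivatives exist. By (2.5), their values in the direction $p=1$, $v=0$ have $x_N$-components $0$ and $\frac12$ respectively. □

**Proof of Theorem 1.5.** Translate so that $\bar x=0$, $F_i(0)=0$ and $g_i(0)=0$. By setting the other variables equal to zero, we may assume that $F_i$ and $F_i^\circ$ involve only the variables allowed by $G$. Number the vertices so that $j\to i$ implies $j<i$.

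Let $Z^\circ$ be the set $Z$ for the second system; it contains $\bar z$ by (2.1). We shall prove that

$$\operatorname{dist}(\bar z+t\zeta,Z^\circ)=o(t)\quad\text{for every vector }\zeta\text{ tangent to }Z.\tag{2.7}$$

Taking the two systems equal then gives proto-differentiability. Exchanging their roles gives equality of the proto-derivatives.

Apply Proposition 2.2 to $f_i$ and $f_i^\circ$ with a common $L$. Let $\sigma_i$ be a constant valid in part (c) for both, with $\sigma_i>0$ for $i\in J$. Let $K$ be a Lipschitz constant near $0$ for all the $\hat f_i^\circ$.

Fix a tangent vector $\zeta$, put $R=|\zeta|+2$, and let $\varepsilon\in(0,1)$. Since $\hat f_i-\hat f_i^\circ=o(|x|^{r_i})$, there are $\delta>0$ and semialgebraic functions $\psi_i$ such that

$$\max\big\{|\hat f_i(x)-\psi_i(x)|,\ |\hat f_i^\circ(x)-\psi_i(x)|\big\}\le\varepsilon(|x|/R)^{r_i}\quad\text{for }|x|\le\delta.\tag{2.8}$$

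Let $T_\varepsilon$ be the set of $t\in(0,\delta/R)$ for which some $(x,v)$ satisfies

$$|(x,v)-\bar z-t\zeta|\le\varepsilon t,\qquad v_i=\bar v_i\ \ (i\in J),\tag{2.9}$$

and, for all $i$ and all $|\xi|\le t$,

$$\psi_i(x+[\xi]_i)\ge\psi_i(x)+\langle v_i,\xi\rangle+\sigma_i|\xi|^2-2\varepsilon t^{r_i}.\tag{2.10}$$

The arguments of $\psi_i$ here have norm at most $Rt$. At those points the errors in (2.8) are at most $\varepsilon t^{r_i}$.

**Claim 2.4.** *The set $T_\varepsilon$ contains all sufficiently small $t>0$.*

**Proof of Claim 2.4.** Take $z^\nu\in Z$ and $t_\nu\searrow0$ with $(z^\nu-\bar z)/t_\nu\to\zeta$. For large $\nu$, the point $z^\nu$ satisfies (2.9) with $t=t_\nu$. It satisfies (2.10) by Proposition 2.2(c) and (2.8). So the semialgebraic set $T_\varepsilon$ accumulates at $0$, and (O) applies. □

Define numbers $\beta_i$ and $\eta_i$, in increasing order of $i$, by

$$\beta_i=4\varepsilon+2K\sum_{j\to i}\eta_j,\qquad\eta_i=\begin{cases}\beta_i^{1/2}&\text{if }i\notin J,\\(\beta_i/\sigma_i)^{1/2}&\text{if }i\in J.\end{cases}$$

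They do not depend on $t$, and they tend to $0$ with $\varepsilon$. From now on let $\varepsilon$ be so small that every $\eta_i<1$.

**Claim 2.5.** *If $t\le1$ is sufficiently small and $(x,v)$ satisfies* (2.9) *and* (2.10), *there is $(\tilde x,\tilde v)\in Z^\circ$ with $\tilde x_0=x_0$ and*

$$|\tilde x_i-x_i|\le\eta_it^{\rho_i},\qquad|\tilde v_i-v_i|\le2(1+|\sigma_i|)\eta_it\qquad(1\le i\le k).$$

**Proof of Claim 2.5.** Suppose $\tilde x_j$ has been constructed for $j<i$, with the stated bound. Put $x^i=(x_0,\tilde x_1,\dots,\tilde x_{i-1},x_i,\dots,x_k)$ and

$$q(\xi)=\hat f_i^\circ(x^i+[\xi]_i)-\hat f_i^\circ(x^i)-\langle v_i,\xi\rangle.$$

Among the blocks already changed, $\hat f_i^\circ$ involves only those with $j\to i$, and these have $\rho_j\ge r_i$. Replacing $x$ by $x^i$ therefore changes each of the two function values by at most $K\sum_{j\to i}\eta_jt^{r_i}$. From (2.8) and (2.10) we obtain

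$$q(0)=0,\qquad q(\xi)\ge\sigma_i|\xi|^2-\beta_it^{r_i}\quad\text{for }|\xi|\le t.\tag{2.11}$$

If $i\in J$, let $\tilde\xi$ minimize $q$ over $t\mathbb B$, and put $\tilde v_i=v_i=\bar v_i$. By (2.11),
$$\sigma_i|\tilde\xi|^2\le\beta_it^{2\rho_i}.$$

If $i\notin J$, let $\tilde\xi$ minimize $q(\xi)+(t^{1-\rho_i}-\sigma_i)|\xi|^2$ over $t\mathbb B$, and put $\tilde v_i=v_i-2(t^{1-\rho_i}-\sigma_i)\tilde\xi$. By (2.11),
$$t^{1-\rho_i}|\tilde\xi|^2\le\beta_it^{\rho_i+1}.$$

In both cases $|\tilde\xi|\le\eta_it^{\rho_i}<t$. So $\tilde x_i=x_i+\tilde\xi$ and $\tilde v_i$ obey the stated bounds. The minimizer is interior to the ball, and hence $\tilde v_i\in\partial_i\hat f_i^\circ(x^i+[\tilde\xi]_i)$.

Later steps alter only variables on which $\hat f_i^\circ$ does not depend. At the end we therefore have $\tilde v_i\in\partial_i\hat f_i^\circ(\tilde x)$ for all $i$. Since $(\tilde x,\tilde v)-\bar z=O(t)$, Proposition 2.2(b) gives $(\tilde x,\tilde v)\in Z^\circ$ for small $t$. □

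The two claims yield

$$\limsup_{t\searrow0}\frac{\operatorname{dist}(\bar z+t\zeta,Z^\circ)}t\le\varepsilon+\sum_{i=1}^k(3+2|\sigma_i|)\eta_i.$$

Letting $\varepsilon\searrow0$ proves (2.7). □

**Proof of Theorem 1.6.** For (a), relabel so that $1\to2\to\cdots\to N\to1$ is a cycle of $G$, with $N\ge2$. Write $p=x_0$, take $e$ from Proposition 2.3, and set

$$\varphi_1=p(x_1-x_N)+e(p)x_N-e(p)\chi(p),\qquad\varphi_j=x_j-x_{j-1}\quad(2\le j\le N).$$

For $j>N$ take $\varphi_j=0$. All these functions belong to $C^M$.

Suppose $|p|<1/4$ and $|v_j|<1/4$ for all $j$. The condition for block $1$ forces $|x_1-v_1|\le|p|$, so $|x_1|<1/2$. Given this bound, (2.4) shows that the conditions for blocks $2,\dots,N$ are equivalent to $x_1=x_2=\cdots=x_N$. Then $\varphi_1=e(p)(x_1-\chi(p))$, while $\partial\varphi_1/\partial x_1=p$.

Since $e(p)$ has the sign of $p$, the condition for block $1$ becomes

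$$v_1-x_1\in|p|\operatorname{Sign}(x_1-\chi(p)),$$

where $\operatorname{Sign}$ is the subdifferential of the absolute value. The system thus has the unique solution

$$x_1=\cdots=x_N=\operatorname{median}\{v_1-|p|,\ \chi(p),\ v_1+|p|\},\qquad x_j=v_j\ \ (j>N).$$

It is Lipschitz in $(p,v)$. When $|v_1|\le p/2$ it has $x_N=\chi(p)$. The argument for Theorem 1.4(a) now shows that $S_J$ is not proto-differentiable.

For (b), work in the structure provided by (Q), and consider one function $f_i=g\circ F$. On small boxes, the mapping $F$, the constraint functions and the functions $g_l$ that give the pieces of $g$ are definable. So is the part of $D$ in a small box about $F(\bar x)$.

Split that part into finitely many connected definable sets, on each of which every equation $g_l=g_{l'}$ holds everywhere or nowhere. By continuity, $g$ agrees with a single $g_l$ on each of these sets. Hence $g$ is definable near $F(\bar x)$. The same is true of $\partial g$, because the subgradient inequality for a convex function need only be checked locally.

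By (2.1), $Z$ is definable near $\bar z$. Applying (O) to the sets (2.6), with $Z$ restricted to a neighborhood of $\bar z$, proves proto-differentiability. □

**Verification of Example 1.7.** Since $h''(0)=0$, each of the three functions in the maximum is convex near the origin once $2x_1^2+2x_2^2$ is added. Each partial subdifferential of $f$ is the convex hull of the partial derivatives of the active functions.

If $t>0$ and $h(t)<0$, then $\partial_1f(t,t)=\partial_2f(t,t)=[2t,6t]$. So $\zeta=((1,1),(6,6))$ is tangent to the graph of $\partial_1f\times\partial_2f$ at the origin.

Now let $t\searrow0$ along points with $\sin\log t=1$, and let $(x,v)$ be graph points with $x/t\to(1,1)$. Eventually $h(x_1)>0$, so $x_1^2-x_2^2$ and $x_2^2-x_1^2$ are not both active. If the first is inactive, then $v_1\le4x_1+|h'(x_1)|=4t+o(t)$. If the second is inactive, then $v_2\le4x_2=4t+o(t)$. Thus $v/t$ cannot tend to $(6,6)$, and proto-differentiability fails. □
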